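\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem*{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\begin{center}
{\Large\bf Storage capacity of the clipped Hebbian rule in the sparse coding limit: a short proof without replicas}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}{\bf Abstract}\end{center}
An attractor network recalls a memory by relaxing to a fixed point near it. For a fully connected network whose Hebbian weights are clipped to their signs, Feng and Brunel found by the replica method that the capacity is asymptotically $1/(\pi f|\log f|)$ patterns per neuron at small coding level $f$, and that this matches the upper bound for binary weights. We give a short rigorous proof that needs no replicas and no mean-field equations. The number $N$ of neurons tends to infinity first, and then $f\to0$. A recalled state may be wrong on $\delta fN$ neurons, where $\delta\to0$ and $\delta\ge1/|\log f|$. The choice $\delta=1/|\log f|$ also yields their leading finite coding level correction. Optimality is proved among all matrices with two opposite weight values, compared by the number of neurons that are unstable in the stored patterns.

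\section{Introduction}

Biological synapses have limited precision, and a memory activates only a small fraction $f$ of the neurons in a circuit. Attractor networks \cite{Hopfield} make it possible to ask what these two constraints imply for storage. With continuous weights, Tsodyks and Feigel'man \cite{TF} found that a Hebbian rule stores about $1/(2f|\log f|)$ patterns per neuron when $f$ is small, in agreement with Gardner's bound for arbitrary weights \cite{Gardner}.

Several authors have treated binary weights. Sompolinsky \cite{Somp} analyzed the clipped rule for unbiased patterns, and Gutfreund and Stein \cite{GS} extended Gardner's calculation to discrete weights. Knoblauch \cite{Knoblauch} found, in a signal-to-noise analysis of one-step retrieval, that binarization costs a factor $2/\pi$. Feng and Brunel \cite{FB} then showed that the clipped Tsodyks--Feigel'man (CTF) network has capacity $\alpha_c\simeq1/(\pi f|\log f|)$, which meets the Gutfreund--Stein bound. Their derivation replaces the clipped matrix by a linear one plus Gaussian noise, computes a replica symmetric free energy with five order parameters, and expands the six equations that result at zero temperature. The bound comes from a second replica calculation. Rigorous results exist for unbiased patterns \cite{Newman,Mazza} and for $f=\log N/N$ \cite{LV}, but we know of no earlier rigorous proof of this result.

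In this paper we work directly with the clipped matrix and use two facts about it. At a stored pattern, the local fields consist of a unit signal plus Gaussian noise. Changing a small number of neurons, however they are chosen, hardly changes most fields. The capacity follows from these facts by Newman's energy barrier argument \cite{Newman}, and the bound for arbitrary binary matrices follows from two union bounds. Apart from textbook probability, we quote only the hypercontractive inequality for biased bits.

\section{Results}

\subsection{Storage capacity of the clipped network}

Let $\eta^1,\dots,\eta^p\in\{0,1\}^N$ be $p=\lfloor\alpha N\rfloor$ patterns whose entries are independent and equal to $1$ with probability $f$. We call $x_i=(\eta_i^1,\dots,\eta_i^p)$ the \emph{row} of neuron $i$. For two rows put
\[
S(x,y)=\sum_{\mu=1}^p(x^\mu-f)(y^\mu-f),\qquad \sigma(x,y)=\operatorname{sign}S(x,y),
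\]
with $\operatorname{sign}0=1$. The CTF matrix of \cite{FB} has zero diagonal and
\begin{equation}\label{rule}
W_{ij}=w\,\sigma(x_i,x_j),\qquad w=\frac{\sqrt{\pi p/2}}{N}.
\end{equation}
In a state $V\in\{0,1\}^N$, updating neuron $i$ sets $V_i=1$ if $(WV)_i>\theta$ and $V_i=0$ otherwise. A neuron is \emph{unstable} if an update would change it. Neurons are updated one at a time, in any order that visits each of them infinitely often.

Write $L=|\log f|$. We allow $s=\lfloor\delta fN\rfloor$ errors in a recalled pattern, about a fraction $\delta$ of its number of active neurons. Distances are Hamming distances. ``With high probability'' (w.h.p.) means with probability tending to $1$ as $N\to\infty$, with $f,\delta,\alpha$ fixed. Define
\begin{equation}\label{astar}
a_0=\sqrt{2\log\frac1{\delta f}},\qquad a_1=\sqrt{2\log\frac1\delta},\qquad
\alpha_*=\frac{2}{\pi f(a_0+a_1)^2}.
\end{equation}

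\begin{theorem}
There are absolute constants $C_0,\delta_0>0$ such that the following statements hold whenever $1/L\le\delta\le\delta_0$ and $\alpha>0$.
\begin{enumerate}
\item[(a)] If $\alpha\le(1-C_0\sqrt\delta)\alpha_*$, there is a threshold $\theta=\theta(f,\delta,\alpha)$ such that, w.h.p., every trajectory starting within distance $\delta^2fN$ of $\eta^1$ ends at a fixed point within distance $s$ of $\eta^1$. Moreover, w.h.p.\ fewer than $s$ neurons are unstable in $\eta^1$.
\item[(b)] If $\alpha\ge(1+C_0\sqrt\delta)\alpha_*$, then w.h.p.\ no threshold gives a fixed point within distance $s$ of $\eta^1$.
\item[(c)] If $\alpha\ge(1+C_0\sqrt\delta)/(\pi fL)$, then w.h.p.\ the following holds for all matrices with zero diagonal and other entries $\pm w$, symmetric or not, and all individual thresholds $\theta_i$: every neuron is unstable in more than $2\delta fp$ of the patterns.
\end{enumerate}
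\end{theorem}

Below, $\delta_0$ is as small as needed, and therefore so is $f$. The letter $C$ and the constants in $O(\cdot)$ are absolute unless they carry a subscript $f$, and $N$ is large. We write $Z$ for a standard Gaussian variable, $\varphi$ for its density and $\Phi$ for its upper tail.

\subsubsection{Derivation of the capacity}

The noise level and the rescaled load are
\[
\Delta=\sqrt{\pi\alpha f/2},\qquad \Gamma=\Delta(a_0+a_1)=\sqrt{\alpha/\alpha_*}.
\]
Note that $\Delta\le\Gamma/\sqrt L\le\Gamma\sqrt\delta$. Let $\eta=\eta^1$ and $h=W\eta$. The two facts we need are proved in Appendix I and in Appendices II--III, respectively.

\begin{lemma}\label{fields}
There are random variables $z_i$ such that, w.h.p., $h_i=\eta_i-\frac16+z_i+O(f)$ for all $i$. For every Lipschitz function $\psi$, the averages of $\psi(z_i)$ over $\{i:\eta_i=0\}$ and over $\{i:\eta_i=1\}$ both tend in probability to $\E\psi(\Delta Z)$.
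\end{lemma}

\begin{lemma}\label{feedback}
There is an absolute constant $C_1$ such that, w.h.p., all $u,u'\in\{0,\pm1\}^N$ with at most $s$ nonzero entries each satisfy
\[
|u'\cdot Wu|\le C_1(1+\Gamma)\sqrt\delta\,s.
\]
\end{lemma}

Thus the threshold should lie about $\Delta a_0$ above the mean field of the silent neurons and about $\Delta a_1$ below that of the active ones. These means differ by about $1$, so the transition is at $\Gamma\approx1$. In the proofs we bound the term $O(f)$ by $\sqrt\delta$.

\begin{proof}[Proof of (a)]
Put $K=9+2C_1$ and $\theta=-\frac16+\Delta a_0+K\sqrt\delta$. If $C_0\ge4K$, then $\Gamma\le1-2K\sqrt\delta$. Define the margin and the excess noise of neuron $i$ by
\[
m_i=(2\eta_i-1)(h_i-\theta),\qquad d_i=(|z_i|-\Delta a_{\eta_i})_+ .
\]
Lemma \ref{fields} and the bound $\E(|Z|-a)_+\le2\varphi(a)$ give, w.h.p.,
\begin{equation}\label{margin}
(K-1)\sqrt\delta-d_i\le m_i\le3+d_i,\qquad \sum_id_i\le2\Delta s\le2\sqrt\delta\,s .
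\end{equation}
Any $s$ margins therefore have a positive sum, so fewer than $s$ neurons are unstable in $\eta$.

Consider the energy $H(V)=-\frac12V\cdot WV+\theta\sum_iV_i$. An update that switches a neuron on lowers $H$, and one that switches a neuron off does not raise it. Hence every trajectory ends at a fixed point. For a state $V=\eta+u$,
\[
H(V)-H(\eta)=\sum_{i:\,u_i\ne0}m_i-\tfrac12u\cdot Wu .
\]
By Eq.~(\ref{margin}) and Lemma \ref{feedback}, this is at most $(5+C_1)\sqrt\delta\,s$ within distance $\sqrt\delta\,s$ of $\eta$, and hence at the starting point. At distance exactly $s$ it is at least $(K-3-C_1)\sqrt\delta\,s=(6+C_1)\sqrt\delta\,s$. So the trajectory never reaches distance $s$.
\end{proof}

\begin{proof}[Proof of (b)]
Suppose that $V=\eta+u$ is a fixed point within distance $s$ of $\eta$. Call $i$ exceptional if $u_i\ne0$ or $|(Wu)_i|>C_1(1+\Gamma)\sqrt\delta$. Fewer than $s$ neurons satisfy the second condition, since otherwise the signs of $Wu$ on $s$ of them would give a vector $u'$ violating Lemma \ref{feedback}. So fewer than $2s$ neurons are exceptional.

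For all large $a$,
\begin{equation}\label{tail}
\Phi(a-2)\ge\varphi(a-1)\ge20a^2e^{-a^2/2}.
\end{equation}
By Lemma \ref{fields}, w.h.p.\ more than $2s$ silent neurons of $\eta$ have $z_i\ge\Delta(a_0-2)$, and more than $2s$ active ones have $z_j\le-\Delta(a_1-2)$. Choose such $i$ and $j$ that are not exceptional. Since $(WV)_i\le\theta<(WV)_j$,
\[
\Gamma-4\Delta-1-2\sqrt\delta\le h_i-h_j<2C_1(1+\Gamma)\sqrt\delta .
\]
As $\Delta\le\Gamma\sqrt\delta$, this forces $\Gamma^2\le1+C\sqrt\delta$, a contradiction when $C_0>C$.
\end{proof}

Part (c) does not use the lemmas and is proved in Appendix IV.

\subsubsection{The limit of sparse coding}

Let $\alpha_c(f,\delta)$ be the supremum of the loads at which some threshold gives the CTF network, w.h.p., a fixed point within distance $s$ of $\eta^1$. Parts (a) and (b) give
\begin{equation}\label{cap}
\alpha_c(f,\delta)=\bigl(1+O(\sqrt\delta)\bigr)\alpha_* .
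\end{equation}
Let $\alpha_{\max}(f,\delta)$ be the supremum of the loads at which, w.h.p., some matrix and thresholds as in (c) leave on average at most $2\delta fN$ unstable neurons per pattern. Part (c) bounds $\alpha_{\max}$ from above. In particular it bounds the capacity for error-free storage, which is the asymptotic Gutfreund--Stein bound. Conversely, by symmetry and Markov's inequality, the conclusions of (a) hold w.h.p.\ for all but $o(p)$ patterns. The CTF matrix therefore meets this criterion at the loads in (a).

Since $\log(1/\delta)\le\log L$, we have $a_0+a_1\sim\sqrt{2L}$. Hence, as $f\to0$ and $\delta\to0$ with $\delta\ge1/L$,
\begin{equation}\label{main}
\alpha_c\sim\alpha_{\max}\sim\frac1{\pi f|\log f|}.
\end{equation}
This is Eq.~(13) of \cite{FB}, together with the optimality of the clipped rule. The requirement $\delta\to0$ is the one imposed in Appendix III of \cite{FB}: almost all active neurons are recalled, and the fraction of false positives is much smaller than $f$.

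\subsubsection{Leading correction at finite coding level}

The next term depends on the tolerance. For $\delta=1/L$, Eqs.~(\ref{astar}) and (\ref{cap}) give
\begin{equation}\label{corr}
\pi fL\,\alpha_c=1-2\sqrt{\frac{\log L}{L}}+O(L^{-1/2}).
\end{equation}
Eqs.~(14)--(15) of \cite{FB} predict $\pi fL\alpha_c\simeq(1-\epsilon)^2$, where $2(1-\epsilon)^2\log(1/\epsilon)=L\epsilon^2$. Taking logarithms gives $2\log(1/\epsilon)=\log L+O(\log\log L)$, so $\epsilon=\sqrt{\log L/L}+o(L^{-1/2})$. Their prediction thus agrees with Eq.~(\ref{corr}) to the stated order.

\section{Discussion}

The constant in Eq.~(\ref{main}) is already visible in the fields at a stored pattern. What turns that signal-to-noise calculation into a statement about attractors is Lemma \ref{feedback}. It controls the feedback from all small sets of errors at once, so one never has to solve for the errors that actually occur. The same lemma gives both sides of the transition.

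Lemma \ref{fields} also shows an effect that the Gaussian replacement in \cite{FB} leaves out. The Hebbian sum is skewed, and clipping it lowers every field by about $1/6$ of the signal. Near capacity our threshold accordingly tends to $5/6$ of the signal, where the mean-field theory gives $1$. The shift is common to all neurons and does not affect the capacity.

The theorem is asymptotic in $f$, and we have not optimized its constants. We do not derive the mean-field equations of \cite{FB} at fixed $f$, or treat their diluted networks. Part (b) concerns fixed points near the pattern. Part (c) concerns weights $\pm w$, the case used for comparison in \cite{FB}, and tests stability at the patterns themselves. Finally, the bound is attained here with a vanishing fraction of errors, as it is by the retrieval states of \cite{FB}. We do not prove that some binary matrix attains it with no errors at all.

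\section*{Appendix}

Write $v=f(1-f)$. We use Esseen's smoothing inequality \cite[Ch.~V]{Petrov}. Let $F$ be a distribution function, and let $G$ be differentiable and of bounded variation, with the same limits as $F$ at $\pm\infty$. If $\chi_F,\chi_G$ are their Fourier--Stieltjes transforms, then for every $T>0$,
\begin{equation}\label{esseen}
\sup|F-G|\le C\int_{-T}^T\frac{|\chi_F(t)-\chi_G(t)|}{|t|}\,dt+\frac{C\sup|G'|}{T}.
\end{equation}

\subsection*{I. Local fields at a stored pattern}

We prove Lemma \ref{fields}. Condition on $\eta$, which we may assume has $(f+o(1))N$ active neurons, and put $z_i=h_i-\E[h_i\mid x_i]$.

\emph{The mean.} W.h.p.\ every row contains $fp+O(p^{2/3})$ ones. Fix such a row $x$, and let $y$ be a random row with $y^1=1$. Then $S(x,y)=(1-f)(x^1-f)+R$, where $R$ is a sum of independent, bounded, centered terms. Uniformly in $x$, it has variance $\omega^2\sim v^2p$ and third cumulant $\gamma\omega^2$, with $\gamma\to(1-2f)^2$. For $|t|\le p^{-1/3}$, Taylor's formula gives its characteristic function as
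\[
\chi(t)=e^{-\omega^2t^2/2}\Bigl(1-\frac{\mathrm i\gamma\omega^2t^3}{6}+O_f(pt^4+p^2t^6)\Bigr).
\]
Without the error term, this is the transform of
\[
G(z)=1-\Phi(z/\omega)+\frac{\gamma}{6\omega}\Bigl(1-\frac{z^2}{\omega^2}\Bigr)\varphi(z/\omega).
\]
At least $p/2$ coordinates have $x^\mu=0$, and each contributes a factor $(1-4v\sin^2(ft/2))^{1/2}$ to $|\chi(t)|$. Hence $|\chi(t)|\le e^{-c_fpt^2}$ for $|t|\le1/f$, with $c_f>0$.

Apply Eq.~(\ref{esseen}) with $T=1/f$. The integral is $O_f(1/p)$, so the distribution function of $R$ is $G+O(f/\omega)$. Expanding $G$ at $0$ gives
\[
\E_y\sigma(x,y)=\frac{\sqrt{2/\pi}}{\omega}\Bigl(x^1-\frac16+O(f)\Bigr).
\]
Multiplying by $w$ and by the number of active neurons other than $i$ yields $\E[h_i\mid x_i]=\eta_i-\frac16+O(f)$.

\emph{The noise.} Fix $i\ne i'$ and condition on $x_i,x_{i'}$. W.h.p.\ $S(x_i,x_{i'})=O(p^{2/3})$. By the central limit theorem, $S(x_i,y)$ and $S(x_{i'},y)$, divided by $v\sqrt p$, then tend to independent standard Gaussians. So the covariance matrix of their signs tends to the identity.

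Up to $O(w)$, the pair $(z_i,z_{i'})$ is $w$ times a sum of $(f+o(1))N$ independent centered copies of this pair of signs. Since $w^2fN\to\Delta^2$, it tends in law to two independent copies of $\Delta Z$. Chebyshev's inequality now proves the claim for bounded continuous $\psi$. The bound $\E z_i^2\le w^2N\le\pi\alpha/2$ extends it to Lipschitz $\psi$ by truncation. \qed

\subsection*{II. Bias of a single synapse}

Let $P$ be the law of a row and put $\kappa=1/(f\sqrt p)$. For a probability density $g$ with respect to $P$, let $I(g)=\E[g\log(1+g)]$. This differs from the relative entropy $\E[g\log g]$ by at most $1$. The next lemma says that two independent rows must pay in entropy to bias their synapse. Related questions on inner products over large sets are studied in \cite{CR,RY}. A similar principle is used for random geometric graphs in \cite{LMSY}.

\begin{lemma}\label{bias}
There is an absolute constant $C_2$ such that, for $f\le1/10$, independent rows $x,y$ with law $P$, and all densities $g,g'$,
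\[
\bigl|\E[g(x)g'(y)\sigma(x,y)]\bigr|\le C_2\kappa\Bigl(1+\frac{I(g)+I(g')}{L}\Bigr).
\]
\end{lemma}

\begin{proof}
\emph{Indicators.} First let $g=1_A/P(A)$ and $g'=1_B/P(B)$, where $P(A),P(B)\ge f^k$ and $k\ge1$. We show that the left side is at most $Ck\kappa$.

Put $\xi^\mu=(x^\mu-f)/\sqrt v$. Let $g_\rho$ be the vector with entries $\rho^{|\Lambda|}\E[g\prod_{\mu\in\Lambda}\xi^\mu]$, indexed by $\Lambda\subseteq\{1,\dots,p\}$. The hypercontractive inequality for biased bits \cite{Ole}, \cite[Thm.~10.18]{OD} states that, for $r>2$, $1/r+1/r'=1$ and $\ell=\log\frac{1-f}f$,
\[
\|g_\rho\|_2\le(\E|g|^{r'})^{1/r'}\qquad\text{if}\qquad\rho^2\le\frac{\sinh(\ell/r)}{\sinh(\ell/r')}.
\]
The last ratio is at least $\ell/(r\sinh\ell)\ge fL/r$. We may thus take $r=kL$ and $\rho^2=v/k$. This gives $\|g_\rho\|_2\le P(A)^{-1/r}\le e$, and likewise for $g'$.

Let $0<|t|\le1/(10k)$ and $\tau=vt$. In a single coordinate, expand
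\[
e^{\mathrm i\tau\xi\xi'}=M_0+M_1(\xi+\xi')+M_2\,\xi\xi'
\]
in the orthonormal basis $1,\xi,\xi',\xi\xi'$. Taylor's formula and $\E|\xi|^3\le v^{-1/2}$ give
\[
|M_0-e^{-\tau^2/2}|\le\tau^2|t|,\qquad|M_1|\le\tfrac12\sqrt v\,|\tau t|,\qquad|M_2|\le v|t|.
\]
For complex $\zeta$ define
\[
M(\zeta)=\begin{pmatrix}e^{-\tau^2/2}+\zeta(M_0-e^{-\tau^2/2})&\zeta M_1/\rho\\ \zeta M_1/\rho&\zeta M_2/\rho^2\end{pmatrix},
\qquad\Psi(\zeta)=g_\rho\cdot M(\zeta)^{\otimes p}g'_\rho .
\]
Then $\Psi$ is a polynomial, $\Psi(0)=e^{-p\tau^2/2}$, and $\Psi(1)=\E[g(x)g'(y)e^{\mathrm itS(x,y)}]$.

On the disc $|\zeta|\le1/(10k|t|)$, the diagonal entries of $M(\zeta)$ have moduli at most $e^{-\tau^2/2}+\tau^2/10$ and $1/10$, and the other two at most $|\tau|/20$. Since $|\tau|XY/10\le\tau^2X^2/200+Y^2/2$, the operator norm satisfies
\[
\|M(\zeta)\|\le\max\bigl(e^{-\tau^2/2}+0.105\,\tau^2,\ 0.6\bigr)\le e^{-\tau^2/4}.
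\]
So $|\Psi|\le e^2e^{-p\tau^2/4}$ on the disc, and the Schwarz lemma gives
\[
|\Psi(1)-\Psi(0)|\le20e^2k|t|\,e^{-pv^2t^2/4}.
\]
By Eq.~(\ref{esseen}) with $T=1/(10k)$, the distribution function of $S$ given $A\times B$ is within $Ck\kappa$ of that of a centered Gaussian. The mean of its sign is therefore $O(k\kappa)$.

\emph{General densities.} A density $g$ is a mixture of the normalized indicators of the sets $\{g>\beta\}$, $\beta>0$, with weights $q(\beta)\,d\beta$, where $q(\beta)=P(g>\beta)$. Decompose $g'$ in the same way, and apply the first case with $k=1+\log(1/(qq'))/L$. To average over $\beta$, use $\log z\le z$ with $z=1/(q(1+\beta)^2)$:
\[
\int_0^\infty q\log\frac1q\,d\beta\le\int_0^\infty\Bigl(\frac1{(1+\beta)^2}+2q\log(1+\beta)\Bigr)d\beta\le1+2I(g).\qedhere
\]
\end{proof}

\subsection*{III. Feedback from a small set of errors}

We prove Lemma \ref{feedback}. For $n$ independent rows, let $U=\sum_{i<j}c_{ij}\sigma(x_i,x_j)$, where $c_{ij}=c_{ji}\in[-1,1]$ are fixed. We claim that
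\begin{equation}\label{mgf}
\log\E e^{\lambda U}\le Cn^2\lambda(\lambda+\kappa)\qquad\text{if}\quad0\le\lambda\le\frac13\quad\text{and}\quad\lambda n\kappa\le\frac{L}{32C_2}.
\end{equation}
The proof removes one synapse at a time, as in the cavity method \cite{MPV}.

Let $Q$ be the law of the rows reweighted by $e^{\lambda U}$. Under $Q$, given the other rows, $x_i$ has density $g_i\propto e^{\lambda U_i}$, where $U_i(x)=\sum_{j\ne i}c_{ij}\sigma(x,x_j)$. Put
\[
D=1+\max_i\E_Q\log g_i(x_i),\qquad b=C_2\kappa(1+8D/L).
\]
Then $D\ge1$ and $\E_QI(g_i)\le D$.

Given all rows except $x_i$ and $x_j$, this pair has density proportional to $e^{\lambda c_{ij}\sigma(x,y)}g(x)g'(y)$. Here $g,g'$ are obtained from $g_i,g_j$ by deleting the term $c_{ij}\sigma$ and normalizing. For every value of $x_j$ we have $g\le e^{2\lambda}g_i\le2g_i$, so $I(g)\le4I(g_i)$, and similarly for $g'$. The exponential factor moves the mean of $\sigma$ by at most $\lambda$, because the derivative of that mean with respect to $\lambda c_{ij}$ is the variance of a sign. Lemma \ref{bias}, applied first to $(g,g')$ and then to $(1,g_j)$, gives
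\[
|\E_Q\sigma(x_i,x_j)|\le\lambda+b,\qquad|\E_Q\E_{x\sim P}\,\sigma(x,x_j)|\le b .
\]
By Jensen's inequality, $\log g_i\le\lambda(U_i-\E_{x\sim P}U_i(x))$. Hence $D\le1+\lambda n(\lambda+2b)$. Substituting in the definition of $b$ gives
\[
b\le9C_2\kappa+\tfrac14(\lambda+2b),\qquad\text{so}\qquad b\le18C_2\kappa+\lambda/2 .
\]
Thus $\frac{d}{d\lambda}\log\E e^{\lambda U}=\E_QU\le Cn^2(\lambda+\kappa)$, and integration proves Eq.~(\ref{mgf}).

Now fix $u,u'$ as in Lemma \ref{feedback}. Then $u'\cdot Wu=2wU$, with $c_{ij}=(u_iu'_j+u_ju'_i)/2$ and $n\le2s$. Put $\varepsilon=(1+\Gamma)\sqrt\delta$ and $\lambda=Lw/\varepsilon$, which tends to $0$ as $N\to\infty$. From $w^2s\le\Delta^2\delta\le\varepsilon^2/L$ and $w\kappa s\le2\delta$ we get
\[
\lambda^2s\le L,\qquad\lambda\kappa s\le2\sqrt\delta\,L .
\]
So Eq.~(\ref{mgf}) applies and gives $\E e^{\lambda U}\le e^{CsL}$. By Markov's inequality, $u'\cdot Wu>2(C+5)\varepsilon s$ has probability at most $e^{-5sL}$. There are at most $(2eN/s)^{2s}\le e^{4sL}$ pairs $(u,u')$, and this family is invariant under $u'\mapsto-u'$. A union bound finishes the proof. \qed

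\subsection*{IV. Bound for arbitrary binary matrices}

We prove part (c). The patterns in which a neuron is silent force its threshold to be high. The remaining patterns then pose a binary perceptron problem with a large margin, for which the factor $2/\pi$ is known in the Gaussian case \cite{Stojnic,LSZ}.

Fix a neuron $i$. All failure probabilities below are exponentially small in $N$, so the conclusion will hold for all neurons together. Put $n=N-1$, $a=\sqrt{2L}-2$ and $\xi_j^\mu=(\eta_j^\mu-f)/\sqrt v$. If the incoming weights have signs $J\in\{\pm1\}^n$, the neuron fires in response to pattern $\mu$ exactly when
\[
Y^\mu(J):=n^{-1/2}\sum_{j\ne i}J_j\xi_j^\mu>t,
\]
for some $t$ that does not depend on $\mu$. Suppose that some pair $(J,t)$ makes at most $2\delta fp$ errors.

\emph{Silent patterns.} For fixed $J$, the number of $\mu$ with $\eta_i^\mu=0$ and $Y^\mu(J)>a$ is binomial. By the Berry--Esseen theorem and Eq.~(\ref{tail}), its mean is at least $30fLp\ge9N$. By Chernoff's bound, it is below half its mean with probability at most $e^{-N}$. Hence w.h.p.\ it exceeds $2\delta fp$ for all $2^n$ choices of $J$, and this forces $t>a$.

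\emph{Active patterns.} Condition on $x_i$, which w.h.p.\ has between $(1-\delta)fp$ and $(1+\delta)fp$ ones. Among these patterns there must be a set $B$ of size $k=\lceil(1-3\delta)fp\rceil$ on which $Y^\mu(J)>a$. Summing over $B$,
\[
a\sqrt{k/n}\le\frac1n\sum_{j\ne i}|X_j|,\qquad X_j=k^{-1/2}\sum_{\mu\in B}\xi_j^\mu .
\]
For fixed $B$, the $X_j$ are independent and identically distributed. The central limit theorem, with Hoeffding's inequality for uniform integrability, gives for fixed $\lambda>0$
\[
\E e^{\lambda|X_j|}\to\E e^{\lambda|Z|}=2e^{\lambda^2/2}(1-\Phi(\lambda))\le e^{\lambda\sqrt{2/\pi}+\lambda^2/2}.
\]
Take $\lambda=\sqrt{2\alpha f}$. The average of the $|X_j|$ then exceeds $\sqrt{2/\pi}+\lambda$ with probability at most $e^{-fp+o(N)}$. There are at most $2^{(1+\delta)fp}$ sets $B$, so w.h.p.\ this happens for none of them. Letting $N\to\infty$, we obtain
\[
(\sqrt{2L}-2)\sqrt{(1-3\delta)\alpha f}\le\sqrt{2/\pi}+\sqrt{2\alpha f}.
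\]
Since $L^{-1/2}\le\sqrt\delta$, this implies $\pi\alpha fL\le1+C\sqrt\delta$, a contradiction when $C_0>C$. \qed

\begin{thebibliography}{99}
\bibitem{Hopfield} J. J. Hopfield. ``Neural networks and physical systems with emergent collective computational abilities.'' Proc. Natl. Acad. Sci. USA 79 (1982): 2554--2558.
\bibitem{TF} M. V. Tsodyks and M. V. Feigel'man. ``The enhanced storage capacity in neural networks with low activity level.'' Europhys. Lett. 6 (1988): 101.
\bibitem{Gardner} E. Gardner. ``The space of interactions in neural network models.'' J. Phys. A 21 (1988): 257.
\bibitem{Somp} H. Sompolinsky. ``Neural networks with nonlinear synapses and a static noise.'' Phys. Rev. A 34 (1986): 2571.
\bibitem{GS} H. Gutfreund and Y. Stein. ``Capacity of neural networks with discrete synaptic couplings.'' J. Phys. A 23 (1990): 2613.
\bibitem{Knoblauch} A. Knoblauch. ``Efficient associative computation with discrete synapses.'' Neural Computation 28 (2016): 118--186.
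\bibitem{FB} Y. Feng and N. Brunel. ``Storage capacity of networks with discrete synapses and sparsely encoded memories.'' arXiv:2112.06711 (2021).
\bibitem{Newman} C. M. Newman. ``Memory capacity in neural network models: rigorous lower bounds.'' Neural Networks 1 (1988): 223--238.
\bibitem{Mazza} C. Mazza. ``On the storage capacity of nonlinear neural networks.'' Neural Networks 10 (1997): 593--597.
\bibitem{LV} M. L\"owe and F. Vermet. ``On associative neural networks for sparse patterns with large capacities.'' arXiv:2603.26217 (2026).
\bibitem{Petrov} V. V. Petrov. Sums of Independent Random Variables. Springer, 1975.
\bibitem{CR} A. Chakrabarti and O. Regev. ``An optimal lower bound on the communication complexity of Gap-Hamming-Distance.'' arXiv:1009.3460 (2010).
\bibitem{RY} A. Rao and A. Yehudayoff. ``Anti-concentration and the exact Gap-Hamming problem.'' arXiv:2201.01374 (2022).
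\bibitem{LMSY} S. Liu, S. Mohanty, T. Schramm and E. Yang. ``Testing thresholds for high-dimensional sparse random geometric graphs.'' Proc. STOC (2022).
\bibitem{Ole} K. Oleszkiewicz. ``On a nonsymmetric version of the Khinchine--Kahane inequality.'' In Stochastic Inequalities and Applications, Birkh\"auser (2003): 157--168.
\bibitem{OD} R. O'Donnell. Analysis of Boolean Functions. Cambridge University Press, 2014.
\bibitem{MPV} M. M\'ezard, G. Parisi and M. A. Virasoro. Spin Glass Theory and Beyond. World Scientific, 1987.
\bibitem{Stojnic} M. Stojnic. ``Discrete perceptrons.'' arXiv:1306.4375 (2013).
\bibitem{LSZ} S. Li, T. Schramm and K. Zhou. ``Discrepancy algorithms for the binary perceptron.'' arXiv:2408.00796 (2024).
\end{thebibliography}
\end{document}
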